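\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\begin{document}
\title{A Short Convergence Proof for Distributed Algorithms\\
in Scenario-Based Robust Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of You, Tempo and
Xie for scenario problems on strongly connected networks: all nodes converge
to a common optimal solution, and the error of the averaged iterates is
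$O(1/\sum_{t=1}^k\zeta^t)$, where $\{\zeta^t\}$ are the stepsizes. Both of
their algorithms are treated with one elementary lemma on approximately
feasible points. For the random projection algorithm on directed graphs, a
single summation controls consensus, feasibility and optimality together. We
use no global error bound, no geometric mixing estimate and no martingale
convergence theorem. For the primal-dual algorithm on undirected graphs, we
shorten the standard argument and complete its last step. The original proof
for directed graphs tacitly requires a primitive weighting matrix. We show
that a common limit can fail to exist otherwise, while the rate and the
convergence to the optimal set persist.
\end{abstract}

\section{Introduction}

Robust convex optimization asks for the best decision that satisfies a convex
constraint for every value of an uncertain parameter. The scenario approach
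\cite{CC} keeps finitely many sampled values, and the resulting convex program
is called the scenario problem (SP). You, Tempo and Xie \cite{YTX} divide the
samples among the nodes of a strongly connected network. They give a
primal-dual sub-gradient algorithm for undirected graphs and a random
projection algorithm for directed graphs. Their main result is that, with
either algorithm, all nodes converge to one optimal solution of the SP
\cite[Theorems 1 and 3]{YTX}, at the rate $O(1/\sum_{t=1}^k\zeta^t)$ for
weighted averages.

The directed case is the harder one. Its proof in \cite{YTX} imports a descent
estimate from Nedi\'c \cite{N11}, applies the Robbins--Siegmund theorem
\cite{RS}, and then obtains feasibility and consensus from separate lemmas.
The extension to time-varying graphs in \cite{XYT} has the same structure. The
imported estimate rests on a global error bound for the constraints, which is
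also assumed in later work on random feasibility steps \cite{NN,CN}. In this
paper, we replace that argument by three elementary steps.

First, we show that a point which nearly satisfies the constraints of every
node has a cost that cannot be far below the optimal value. The constant in
this estimate is uniform over the whole space, so the iterates need not be
known to be bounded. The proof moves the point toward a Slater point. This
device is classical \cite{GPR,Rob}, and the closest form of it is due to
Nedi\'c, Ozdaglar and Parrilo \cite[Lemma 2]{NOP}.

Second, we keep the squared displacements that are gained in the averaging,
the sub-gradient step and the projection. Information from any node reaches
any other within a fixed number $N$ of rounds. Hence the gains of the last
$N+1$ rounds measure how nearly each node satisfies \emph{all} the constraints.

Third, we add the descent inequalities in expectation. By the first two steps,
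the total gain $B$ satisfies $B\le C+C\sqrt B$ and is therefore bounded. After
this, the argument is deterministic.

For undirected graphs, the first step also supplies the Lagrange multiplier.
The remaining proof follows the usual primal-dual pattern \cite{Boyd}.

Our hypotheses are those of \cite{YTX}, with one point made explicit. For
directed graphs, \cite[Lemma 6]{YTX} asserts a spectral gap, which holds
exactly when the weighting matrix is primitive. One positive diagonal weight
suffices for this. The condition is missing from the statement of
\cite[Theorem 3]{YTX}, and Example~\ref{ex_periodic} shows that the statement
is false without it. We prove the theorem for every primitive matrix. For all
other matrices we prove the rate and convergence to the optimal set, which
gives the full conclusion when the optimum is unique. The extension to
randomly varying graphs that is stated in \cite{YTX} is not considered.

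Section~\ref{sec_model} describes the problem and the network, and
Section~\ref{sec_feas} proves the lemma on approximate feasibility.
Sections~\ref{sec_und} and~\ref{sec_dir} treat undirected and directed graphs
and can be read independently. Section~\ref{sec_ex} contains examples, and
Section~\ref{sec_con} concludes.

{\bf Notation:} A prime denotes transposition, $\|\cdot\|$ is the Euclidean
norm, $\one$ is a vector of ones and $\otimes$ is the Kronecker product. The
relations $\preceq,\prec$ and the positive part $(\cdot)_+$ act entrywise. For
a closed convex set $X$, we write $\Pi_X$ for the projection onto $X$ and
$d(\cdot,X)$ for the distance to it. The letter $C$ stands for a finite
deterministic constant that does not depend on the iteration number and may
change at each occurrence.

\section{Scenario Problem and Network Model}\label{sec_model}

\subsection{Scenario Problem}

Let $\Theta\subseteq\bR^n$ be closed and convex, and let
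$f(\cdot,q):\bR^n\to\bR$ be convex for each value $q$ of the uncertainty. Node
$j\in\cV=\{1,\ldots,m\}$ holds samples $q^{(j1)},\ldots,q^{(jn_j)}$, which are
fixed throughout. Put $f_{jl}=f(\cdot,q^{(jl)})$ and
$f_j=[f_{j1},\ldots,f_{jn_j}]'$. The SP is
\[
\min_{x\in\Theta_0}c'x,\qquad
\Theta_0=\{x\in\Theta\mid f_j(x)\preceq0\ \text{for all } j\in\cV\}.
\]
Its optimal value is $p^*$ and its optimal set is $\Theta^*$. None of the sets
$\Theta,\Theta_0,\Theta^*$ is assumed to be bounded.

\begin{assum}[Solvability and Slater point]\label{as_slater}
The set $\Theta^*$ is non-empty, and some $\theta_0\in\Theta$ satisfies
$f_j(\theta_0)\prec0$ for all $j\in\cV$.
\end{assum}

We measure the error of a point $x$ by
\[
\err(x)=|c'x-p^*|+d(x,\Theta_0).
\]
This function is convex and Lipschitz, and it vanishes exactly on $\Theta^*$.

\subsection{Network and Stepsizes}

The network is described by a non-negative matrix $A=\{a_{ij}\}$ whose rows sum
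to one. For $i\ne j$, we have $a_{ij}>0$ exactly when node $i$ receives data
from node $j$. A \emph{walk of length $\ell\ge0$ from $j$ to $i$} is a sequence
$j=j_0,\ldots,j_\ell=i$ with $a_{j_{t+1}j_t}>0$ for $0\le t<\ell$.

\begin{assum}[Strong connectivity]\label{as_conn}
There is a walk from every node to every other node.
\end{assum}

The matrix $A$ is \emph{primitive} if all entries of $A^N$ are positive for
some $N\ge1$, that is, if every ordered pair of nodes is joined by a walk of
length exactly $N$. Both algorithms use deterministic stepsizes with
\begin{equation}\label{step}
\zeta^k>0,\qquad\sum_{k=0}^\infty\zeta^k=\infty,\qquad
\sum_{k=0}^\infty(\zeta^k)^2<\infty .
\end{equation}
For any sequence $\{x^k\}$, we write
\[
\sigma^k=\sum_{t=1}^k\zeta^t,\qquad
\check x^k=\frac1{\sigma^k}\sum_{t=1}^k\zeta^tx^t .
\]

\subsection{Standard Facts}

We use the following textbook facts; see \cite{HJ} for the first and
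\cite{Ber} for the next two.
\begin{itemize}
\item[(F1)] Under Assumption~\ref{as_conn}, there is $\pi\succ0$ with
$\pi'A=\pi'$ and $\pi'\one=1$. The only solutions of $Ax=x$ are the multiples
of $\one$.
\item[(F2)] A finite convex function on a Euclidean space is Lipschitz on
bounded sets and has a sub-gradient at every point.
\item[(F3)] If $s\in\Theta$, then
$\|\Pi_\Theta(u)-s\|^2\le\|u-s\|^2-\|\Pi_\Theta(u)-u\|^2$ for every $u$.
\item[(F4)] If $\alpha^k,\eta^k\ge0$, $\alpha^{k+1}\le\alpha^k+\eta^k$ and
$\sum_k\eta^k<\infty$, then $\{\alpha^k\}$ converges. Indeed,
$\alpha^k+\sum_{t\ge k}\eta^t$ is non-increasing.
\end{itemize}

\section{Approximate Feasibility for Scenario Problems}\label{sec_feas}

Each node evaluates its own constraints at its own point. The following
definition allows for this.

\begin{defi}[Approximate feasibility]
Let $\eps\ge0$. A point $y\in\bR^n$ is \emph{$\eps$-feasible} if there are
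points $x_0,x_1,\ldots,x_m$ within distance $\eps$ of $y$ such that
$x_0\in\Theta$ and $f_j(x_j)\preceq\eps\one$ for all $j\in\cV$.
\end{defi}

\begin{lem}[Cost of approximate feasibility]\label{lem_feas}
Under Assumption~\ref{as_slater}, there is a constant $M>0$ such that, for
every $\eps\ge0$ and every $\eps$-feasible point $y$,
\[
c'y-p^*\ge-M\eps\qquad\text{and}\qquad d(y,\Theta_0)\le M\eps(1+\|y\|).
\]
\end{lem}

\begin{proof}
If $\eps=0$, then $y\in\Theta_0$, so let $\eps>0$. By continuity, there is
$\delta>0$ such that $f_j\preceq-\delta\one$ on the closed ball of radius
$2\delta$ about $\theta_0$, for all $j$. The point
$z=(\delta x_0+\eps\theta_0)/(\delta+\eps)$ lies in $\Theta$, and for each $j$,
\[
z=\frac{\delta}{\delta+\eps}\,x_j+\frac{\eps}{\delta+\eps}
\Big(\theta_0+\frac\delta\eps(x_0-x_j)\Big).
\]
The point in parentheses lies in that ball, because $\|x_0-x_j\|\le2\eps$.
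Convexity gives $(\delta+\eps)f_j(z)\preceq(\delta\eps-\eps\delta)\one=0$.
Thus $z\in\Theta_0$. The inequality $c'z\ge p^*$ reads
$\delta(c'x_0-p^*)\ge-\eps(c'\theta_0-p^*)$. Since $\|y-x_0\|\le\eps$, we obtain
\[
c'y-p^*\ge-\eps\Big(\|c\|+\frac{c'\theta_0-p^*}{\delta}\Big),\qquad
\|y-z\|\le\eps+\frac\eps\delta\|y-\theta_0\| .\qedhere
\]
\end{proof}

\section{The Primal-Dual Sub-gradient Algorithm over Undirected Graphs}
\label{sec_und}

\subsection{The Algorithm}

In this section $A$ is symmetric. Node $j$ uses the vector of non-negative
convex functions $g_j(x)=[d(x,\Theta),\,(f_j(x)_+)']'$. Let $S_j^k$ be a
matrix whose rows are sub-gradients of the entries of $g_j$ at $\theta_j^k$,
and let $\rho>0$. Algorithm 1 of \cite{YTX} starts from
$(\theta_j^0,\lambda_j^0,\gamma_j^0)=0$, computes
\begin{gather*}
b_j^k=\sum_ia_{ji}(\theta_j^k-\theta_i^k),\qquad
\tilde\lambda_j^k=\lambda_j^k+\rho b_j^k,\qquad
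\tilde\gamma_j^k=\gamma_j^k+\rho g_j(\theta_j^k),\\
T_j^k=c+\sum_ia_{ij}(\tilde\lambda_j^k-\tilde\lambda_i^k)
+(S_j^k)'\tilde\gamma_j^k ,
\end{gather*}
and updates
\begin{equation}\label{alg1}
\theta_j^{k+1}=\theta_j^k-\zeta^kT_j^k,\qquad
\lambda_j^{k+1}=\lambda_j^k+\zeta^kb_j^k,\qquad
\gamma_j^{k+1}=\gamma_j^k+\zeta^kg_j(\theta_j^k).
\end{equation}
We drop the node index to denote stacked vectors, and set
\[
\cL=(I_m-A)\otimes I_n,\qquad
F(\theta)=\sum_j(c'\theta_j-p^*),\qquad
G(\theta)=\begin{bmatrix}\cL\theta\\ g(\theta)\end{bmatrix},\qquad
\nu=\begin{bmatrix}\lambda\\ \gamma\end{bmatrix}.
\]
Then $\nu^{k+1}=\nu^k+\zeta^kG(\theta^k)$. By symmetry, the middle term of
$T_j^k$ is the $j$-th block of $\cL'\tilde\lambda^k$.

\begin{lem}[Multiplier]\label{lem_mult}
Under Assumptions~\ref{as_slater} and~\ref{as_conn}, there is
$\nu^*=(\lambda^*,\gamma^*)$ with $\gamma^*\succeq0$ such that
$F(\theta)+(\nu^*)'G(\theta)\ge0$ for all $\theta\in\bR^{mn}$.
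\end{lem}

\begin{proof}
By (F1), the differences $\theta_i-\theta_j$ vanish on the kernel of $\cL$.
Hence $\|\theta_i-\theta_j\|\le\kappa\|\cL\theta\|$ for a constant $\kappa$.
Taking $x_0=\Pi_\Theta(\theta_j)$ and $x_i=\theta_i$ for $i\in\cV$ shows that
\begin{equation}\label{blocks}
\text{every }\theta_j\text{ is $\eps$-feasible with }
\eps=\kappa\|\cL\theta\|+\one'g(\theta).
\end{equation}
Let $\gamma^*=mM\one$. On the range of $\cL$, consider the convex function
$\psi(b)=\inf\{F(\theta)+(\gamma^*)'g(\theta)\mid\cL\theta=b\}$.
Lemma~\ref{lem_feas} gives $\psi(b)\ge-mM\kappa\|b\|$, so $\psi$ is finite and
$\psi(0)\ge0$. If $-\lambda^*$ is a sub-gradient of $\psi$ at $0$, then
$F(\theta)+(\gamma^*)'g(\theta)\ge\psi(\cL\theta)\ge-(\lambda^*)'\cL\theta$.
\end{proof}

\subsection{Convergence of the Algorithm}

\begin{thm}[Convergence]\label{thm_und}
Let Assumptions~\ref{as_slater} and~\ref{as_conn} hold, and let the vectors
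$T_j^k$ and $(b_j^k,g_j(\theta_j^k))$ have norm at most $r$ for all $j$ and
$k$. Then the sequences $\{\theta_j^k\}$, $j\in\cV$, of (\ref{alg1}) converge
to a common point of $\Theta^*$.
\end{thm}

\begin{proof}
The function $\Phi=F+(\nu^*)'G+\rho\|G\|^2$ is convex, and
$\Phi\ge\rho\|G\|^2$ by Lemma~\ref{lem_mult}. If $\Phi(\theta)=0$, then
$G(\theta)=0$ and $F(\theta)=0$, so $\theta=\one\otimes s$ with $s\in\Theta^*$.

Let $s\in\Theta^*$. We have $\cL(\one\otimes s)=0$,
$S_j^k(\theta_j^k-s)\succeq g_j(\theta_j^k)$ and $\tilde\gamma_j^k\succeq0$.
Therefore
\[
(\theta^k-\one\otimes s)'T^k\ge
F(\theta^k)+\big(\nu^k+\rho G(\theta^k)\big)'G(\theta^k)
=\Phi(\theta^k)+(\nu^k-\nu^*)'G(\theta^k).
\]
Put $U^k(s)=\|\theta^k-\one\otimes s\|^2+\|\nu^k-\nu^*\|^2$. Expanding the
squares gives
\begin{equation}\label{pd}
U^{k+1}(s)\le U^k(s)-2\zeta^k\Phi(\theta^k)+2mr^2(\zeta^k)^2 .
\end{equation}
Thus $\{U^k(s)\}$ converges by (F4), the iterates are bounded, and
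$\sum_k\zeta^k\Phi(\theta^k)<\infty$.

By (F2), $\Phi(\theta^{k+1})\le\Phi(\theta^k)+C\zeta^k$, and so
\[
\Phi(\theta^{k+1})^2\le\Phi(\theta^k)^2+C\zeta^k\Phi(\theta^k)+C(\zeta^k)^2 .
\]
By (F4), $\{\Phi(\theta^k)\}$ converges. Its limit is zero because
$\sum_k\zeta^k=\infty$. Hence every cluster point of $\{\theta^k\}$ has the
form $\one\otimes s$ with $s\in\Theta^*$. If $\one\otimes s$ and
$\one\otimes\tilde s$ are two of them, the convergent sequence
$U^k(s)-U^k(\tilde s)$ has both $-m\|s-\tilde s\|^2$ and $m\|s-\tilde s\|^2$
as subsequential limits. Thus $s=\tilde s$.
\end{proof}

\begin{cor}[Error bounds]\label{cor_und}
In the setting of Theorem~\ref{thm_und}, for all $s\in\Theta^*$, $j\in\cV$ and
$k\ge1$,
\[
\Phi(\check\theta^k)\le
\frac{U^1(s)+2mr^2\sum_{t=1}^k(\zeta^t)^2}{2\sigma^k}
\qquad\text{and}\qquad
\err(\check\theta_j^k)\le\frac C{\sigma^k}.
\]
\end{cor}

\begin{proof}
For the first bound, sum (\ref{pd}) and use the convexity of $\Phi$. Next,
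$\cL\check\theta^k=(\lambda^{k+1}-\lambda^1)/\sigma^k$ and
$0\preceq g(\check\theta^k)\preceq(\gamma^{k+1}-\gamma^1)/\sigma^k$. Since the
iterates are bounded, $\|G(\check\theta^k)\|\le C/\sigma^k$. By
(\ref{blocks}) and Lemma~\ref{lem_feas},
$d(\check\theta_j^k,\Theta_0)\le C/\sigma^k$, and each of the numbers
$c'\check\theta_j^k-p^*$ is at least $-C/\sigma^k$. Their sum is
$F(\check\theta^k)\le\Phi(\check\theta^k)-(\nu^*)'G(\check\theta^k)
\le C/\sigma^k$, so each of them is also at most $C/\sigma^k$.
\end{proof}

\subsection{Comparison with the Existing Proof}

Inequality (\ref{pd}) is the standard estimate for this method \cite{Boyd}. In
\cite{YTX} it is obtained by splitting an inner product into four sums, which
the map $G$ makes unnecessary. The proof in \cite{YTX} then passes from the
convergence of $U^k(s)$ to that of its primal part. This step needs an
argument, since the dual part is not known to converge. We supply it with two
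known devices: the lemma on slowly varying sequences from \cite{AIS}, reproved
above by squaring, and Opial's comparison of two cluster points \cite{Opial},
in which the dual part cancels. The first bound of Corollary~\ref{cor_und}
corresponds to \cite[Corollary 1]{YTX}; the factor $m$ comes from summing over
the nodes.

\section{The Random Projection Algorithm over Directed Graphs}\label{sec_dir}

\subsection{The Algorithm}

Now $A$ need not be symmetric. Let $\beta\in(0,2)$. Algorithm 2 of \cite{YTX}
starts from $\theta_j^0=0$. In round $k$, node $j$ draws an index
$w_j^k\in\{1,\ldots,n_j\}$ and computes
\begin{equation}\label{alg2}
v_j^k=\sum_ia_{ji}\theta_i^k-\zeta^kc,\qquad
u_j^k=v_j^k-\beta\,\frac{f_{jw_j^k}(v_j^k)_+}{\|d_j^k\|^2}\,d_j^k,\qquad
\theta_j^{k+1}=\Pi_\Theta(u_j^k).
\end{equation}
If $f_{jw_j^k}(v_j^k)>0$, then $d_j^k$ is a sub-gradient of $f_{jw_j^k}$ at
$v_j^k$, and it is non-zero because the SP is feasible. Otherwise $d_j^k$ is a
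fixed non-zero vector. As usual, sub-gradients are selected measurably and
without using future draws.

\subsection{Convergence of the Algorithm}

\begin{assum}[Sampling and bounded sub-gradients]\label{as_rand}
The indices $w_j^k$ are independent, and $w_j^k$ is uniform on
$\{1,\ldots,n_j\}$. There is a constant $r$ with $\|d_j^k\|\le r$ for all $j$
and $k$.
\end{assum}

\begin{thm}[Almost sure convergence]\label{thm_dir}
Let Assumptions~\ref{as_slater}--\ref{as_rand} hold and let $A$ be primitive.
With probability one, the sequences $\{\theta_j^k\}$, $j\in\cV$, of
(\ref{alg2}) converge to a common point of $\Theta^*$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm_dir}}

Assumptions~\ref{as_slater}--\ref{as_rand} are in force for the remainder of
this section. Primitivity is needed only at the end of the proof. With $\pi$
from (F1) and $s\in\Theta^*$, define
\[
V^k(s)=\sum_j\pi_j\|\theta_j^k-s\|^2,\qquad
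\Delta_j^k=c'v_j^k-p^*,\qquad e^k=\sum_j\pi_j|\Delta_j^k| .
\]
The \emph{residual} $R^k$ of round $k$ is the largest of the numbers
\begin{equation}\label{res}
\|\theta_i^k-v_j^k\|\ \ (a_{ji}>0),\qquad
\|\theta_j^{k+1}-v_j^k\|\ \ (j\in\cV),\qquad
f_{jl}(v_j^k)_+\ \ (j\in\cV,\ 1\le l\le n_j).
\end{equation}

\begin{lem}[Descent]\label{lem_desc}
There are random variables $D^k\ge0$ with $\bE[(R^k)^2]\le C\,\bE[D^k]$ such
that, for every realization and every $s\in\Theta^*$,
\begin{equation}\label{desc}
V^{k+1}(s)+D^k\le V^k(s)-2\zeta^k\sum_j\pi_j\Delta_j^k .
\end{equation}
\end{lem}

\begin{proof}
We omit the superscript $k$ and put $\tau_j=f_{jw_j}(v_j)_+/\|d_j\|$. The three
operations in (\ref{alg2}) satisfy
\begin{align}
\|v_j-s\|^2&=\sum_ia_{ji}\|\theta_i-s\|^2-\sum_ia_{ji}\|\theta_i-v_j\|^2
-2\zeta\Delta_j,\label{op1}\\
\|u_j-s\|^2&\le\|v_j-s\|^2-\beta(2-\beta)\tau_j^2,\label{op2}\\
\|\theta_j^{k+1}-s\|^2&\le\|u_j-s\|^2-\|\theta_j^{k+1}-u_j\|^2 .\label{op3}
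\end{align}
For (\ref{op1}), expand $\|(\theta_i-v_j)+(v_j-s)\|^2$ and use
$\sum_ia_{ji}(\theta_i-v_j)=\zeta c$. For (\ref{op2}), expand the square and
use $d_j'(v_j-s)\ge f_{jw_j}(v_j)$ when $\tau_j>0$. Inequality (\ref{op3}) is
(F3). Add the three relations, multiply by $\pi_j$ and sum over $j$. As
$\pi'A=\pi'$, this gives (\ref{desc}) with
\[
D=\sum_j\pi_j\Big(\sum_ia_{ji}\|\theta_i-v_j\|^2+\beta(2-\beta)\tau_j^2
+\|\theta_j^{k+1}-u_j\|^2\Big).
\]
Since $\|u_j-v_j\|=\beta\tau_j$, the numbers of the first two kinds in
(\ref{res}) are at most $C\sqrt D$. For the third kind, $w_j$ is uniform and
independent of $v_j$, so
\[
\sum_l\bE[f_{jl}(v_j)_+^2]=n_j\,\bE[f_{jw_j}(v_j)_+^2]
\le n_jr^2\,\bE[\tau_j^2]\le C\,\bE[D].\qedhere
\]
\end{proof}

By (\ref{op2}) and (\ref{op3}),
$\|\theta_j^{k+1}-s\|\le\|v_j^k-s\|\le\max_i\|\theta_i^k-s\|+\zeta^k\|c\|$.
Hence, for each fixed $k$, the variables $V^k(s)$, $e^k$, $D^k$ and $R^k$ are
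bounded and have finite moments.

If $A$ is primitive, choose $N$ so that $A^N$ has positive entries. Otherwise
let $N=m$. For $k\ge N$, put
\[
\eps^k=2(R^{k-N}+\cdots+R^k).
\]

\begin{lem}[Propagation along walks]\label{lem_walk}
Let $k\ge N$. If there is a walk of length $\ell\le N$ from $j$ to $i$, then
$\|v_i^k-v_j^{k-\ell}\|\le\eps^k$. Moreover, every $v_i^k$ is
$\eps^k$-feasible.
\end{lem}

\begin{proof}
If $a_{ij}>0$, then
$\|v_i^{t+1}-v_j^t\|\le\|v_i^{t+1}-\theta_j^{t+1}\|+\|\theta_j^{t+1}-v_j^t\|
\le R^{t+1}+R^t$. Adding along the walk proves the first assertion. For the
second, take a walk of length $\ell_j\le N$ from each $j$ to $i$, and use the
points $x_j=v_j^{k-\ell_j}$ and $x_0=\theta_i^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_dir}]
We prove one estimate in expectation and then argue on a single realization.

\emph{Claim 1:} For any $s\in\Theta^*$,
\begin{equation}\label{main}
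\sup_k\bE[V^k(s)]<\infty\qquad\text{and}\qquad
\sum_{k\ge N}\bE\big[(\eps^k)^2+\zeta^ke^k\big]<\infty .
\end{equation}

For $K\ge N$, let $B^K=\sum_{k=0}^K\bE[D^k]$. Each residual enters at most
$N+1$ of the $\eps^k$, so Lemma~\ref{lem_desc} gives
\begin{equation}\label{window}
\sum_{k=N}^K\bE[(\eps^k)^2]\le4(N+1)^2\sum_{k=0}^K\bE[(R^k)^2]\le CB^K .
\end{equation}
For $k\ge N$, Lemmas~\ref{lem_feas} and~\ref{lem_walk} give
$\Delta_j^k\ge-M\eps^k$, and hence $\Delta_j^k\ge|\Delta_j^k|-2M\eps^k$. Take
expectations in (\ref{desc}) and sum over $0\le k\le K$. The rounds $k<N$
contribute a constant to the right-hand side, and we obtain
\[
\bE[V^{K+1}(s)]+B^K+2\sum_{k=N}^K\zeta^k\bE[e^k]
\le C+4M\sum_{k=N}^K\zeta^k\bE[\eps^k]\le C+C\sqrt{B^K}.
\]
The last step uses the Cauchy--Schwarz inequality, (\ref{step}) and
(\ref{window}). All terms on the left are non-negative. It follows that $B^K$
is bounded, and then so are the other two terms. With (\ref{window}), this
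proves (\ref{main}).

\emph{Claim 2:} The conclusion of the theorem holds on every realization with
$\sum_{k\ge N}\big((\eps^k)^2+\zeta^ke^k\big)<\infty$.

On such a realization, (\ref{desc}) gives $V^{k+1}(s)\le V^k(s)+2\zeta^ke^k$.
By (F4), $\{V^k(s)\}$ converges for every $s\in\Theta^*$, and in particular
the iterates are bounded. Also $\eps^k\to0$, and $\liminf_ke^k=0$ by
(\ref{step}). Choose a subsequence along which $e^k\to0$ and $v_1^k$ tends to
a point $s_0$. By Lemmas~\ref{lem_feas} and~\ref{lem_walk},
\begin{equation}\label{errv}
\err(v_j^k)\le e^k/\pi_j+M\eps^k(1+\|v_j^k\|),\qquad k\ge N,
\end{equation}
so $s_0\in\Theta^*$. Since $A^N$ has positive entries, Lemma~\ref{lem_walk}
places every $v_j^k$ within $\eps^k$ of $v_1^{k-N}$. Hence
$\|\theta_j^{k+1}-v_1^k\|\le3\eps^k$ for all $j$, and $V^{k+1}(s_0)\to0$ along
the subsequence. The whole sequence $\{V^k(s_0)\}$ converges, so its limit is
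zero. Thus $\theta_j^k\to s_0$ for all $j$.

By (\ref{main}), almost every realization satisfies the hypothesis of Claim 2.
\end{proof}

The rate follows from the same estimate (\ref{main}). Let
$\hat\theta_j^k=\sum_ia_{ji}\theta_i^k$,
$y_j^k=\Pi_{\Theta_0}(\hat\theta_j^k)$ and $y^k=\sum_j\pi_jy_j^k$. The first
bound below is the rate of \cite[Corollary 2]{YTX}. The second concerns
averages that each node can compute by itself.

\begin{cor}[Error bounds]\label{cor_dir}
Whether or not $A$ is primitive, for all $j\in\cV$ and $k\ge1$,
\[
0\le\bE[c'\check y^k-p^*]\le\frac C{\sigma^k}\qquad\text{and}\qquad
\bE[\err(\check\theta_j^k)]\le\frac C{\sigma^k}.
\]
\end{cor}

\begin{proof}
By (\ref{main}), $\bE[\|v_j^k\|^2]$ is bounded. Then (\ref{errv}),
(\ref{main}) and the Cauchy--Schwarz inequality show that
\begin{equation}\label{sumerr}
\sum_k\zeta^k\,\bE[\err(x^k)]<\infty
\end{equation}
holds for $x^k=v_j^k$. We have $\|\hat\theta_j^k-v_j^k\|=\zeta^k\|c\|$. There
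is also an $i$ with $a_{ij}>0$, and then $\|\theta_j^k-v_i^k\|\le\eps^k$ for
$k\ge N$. Since $\err$ is Lipschitz, (\ref{sumerr}) holds for
$x^k=\hat\theta_j^k$ and $x^k=\theta_j^k$. It holds for $x^k=y^k$ because
$\err(y_j^k)\le(1+\|c\|)\err(\hat\theta_j^k)$ and $\err$ is convex. Finally,
convexity turns (\ref{sumerr}) into $\bE[\err(\check x^k)]\le C/\sigma^k$, and
$\check y^k\in\Theta_0$ gives the lower bound.
\end{proof}

\begin{cor}[Periodic weights]\label{cor_per}
Whether or not $A$ is primitive, $d(\theta_j^k,\Theta^*)\to0$ almost surely
for all $j\in\cV$. In particular, Theorem~\ref{thm_dir} holds without
primitivity if the SP has a unique solution.
\end{cor}

\begin{proof}
Fix a realization as in Claim 2, and let
$W^k=\sum_j\pi_jd(\theta_j^k,\Theta^*)^2$. With
$s=\Pi_{\Theta^*}(\hat\theta_j^k)$, relations (\ref{op2}), (\ref{op3}) and
$\hat\theta_j^k=v_j^k+\zeta^kc$ give
\[
d(\theta_j^{k+1},\Theta^*)^2\le\|v_j^k-s\|^2
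\le d(\hat\theta_j^k,\Theta^*)^2-2\zeta^k\Delta_j^k .
\]
Since $d(\cdot,\Theta^*)^2$ is convex, $W^{k+1}\le W^k+2\zeta^ke^k$, and
$\{W^k\}$ converges by (F4). Take a subsequence along which $e^k\to0$ and all
$v_j^k$ converge. Their limits lie in $\Theta^*$ by (\ref{errv}), and
$\|\theta_j^{k+1}-v_j^k\|\le\eps^k\to0$. Hence the limit of $\{W^k\}$ is zero.
\end{proof}

\subsection{Comparison with the Existing Proofs}

The relations (\ref{op1})--(\ref{op3}) are all known. Inequality (\ref{op2})
is Polyak's \cite{Pol}, and (\ref{op1}) is the variance identity that underlies
the weighted Lyapunov functions for consensus in \cite{TN,NL}. Claim 2 is a
quasi-Fej\'er argument \cite{Erm}. Paying for a cost deficit with the gain of a
feasibility step is the idea of \cite{N11}, and exact penalty estimates have
been used for incremental methods in \cite{B11}. The simplification comes from
three changes in how these ingredients are combined.
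\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item The proofs in \cite{YTX,XYT} follow the projections of the iterates onto
$\Theta_0$, using the estimate of \cite{N11}. That estimate is derived from a
global error bound, which here would read
\begin{equation}\label{geb}
d(x,\Theta_0)\le C\max_{j,l}f_{jl}(x)_+\qquad\text{for all }x\in\Theta .
\end{equation}
Example~\ref{ex_geb} shows that the assumptions do not imply (\ref{geb}).
Claim 1 needs only a lower bound on the cost, and Lemma~\ref{lem_feas}
provides one under Assumption~\ref{as_slater} alone.
\item Those proofs discard the second sum in (\ref{op1}) and later recover
consensus from the geometric convergence of products of weighting matrices.
We keep this sum. Consensus and feasibility then both follow from the triangle
inequality in Lemma~\ref{lem_walk}.
\item Inequality (\ref{desc}) holds on every realization and for all optimal
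points at once. The Robbins--Siegmund theorem is therefore replaced by the
fact that a non-negative random variable with finite mean is almost surely
finite. No exceptional set depends on $s$, so the random point $s_0$ can be
substituted directly.
\end{enumerate}

\section{Examples: Scope of the Results}\label{sec_ex}

Assumptions~\ref{as_slater}--\ref{as_rand} hold in each of the following
examples. The first shows that primitivity cannot be dropped from
Theorem~\ref{thm_dir}.

\begin{exmp}[No common limit]\label{ex_periodic}
Let $\Theta=\bR\times[0,\infty)$, $c=[0,1]'$ and $f([\xi,\eta]',q)=q-\xi$. Two
nodes hold the single samples $q=2$ and $q=4$, so that
$\Theta^*=[4,\infty)\times\{0\}$. Take $a_{12}=a_{21}=1$ and $\beta=3/2$. In
(\ref{alg2}), the second coordinate of every $\theta_j^k$ is zero. The first
coordinates at the two nodes are $(0,0)$, then $(3,6)$, then $(6,9/2)$. From
then on the nodes exchange the values $6$ and $9/2$ in every round, and
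neither sequence converges.
\end{exmp}

The second example is of a type familiar from the theory of error bounds; see
\cite{LP} for that theory.

\begin{exmp}[No global error bound]\label{ex_geb}
Let $m=1$, $\Theta=\bR^2$ and $c=[1,0]'$, with the single constraint
$\sqrt{\xi^2+\eta^2}-\xi-1\le0$. The origin is a Slater point, all
sub-gradients have norm at most $2$, and $\Theta_0=\{\eta^2\le2\xi+1\}$. The
optimal solution is $[-1/2,0]'$. At $[t^2,2t]'$ the constraint function is at
most $1$, while the distance to $\Theta_0$ tends to infinity with $t$. Thus
(\ref{geb}) fails, although Theorem~\ref{thm_dir} applies.
\end{exmp}

Besides the rate, \cite[Corollary 2]{YTX} states the auxiliary bound
$\bE[\|\theta_j^k-y_j^k\|^2]=O(1/k)$. It is absent from
Corollary~\ref{cor_dir} because it does not hold for all stepsizes satisfying
(\ref{step}).

\begin{exmp}[Irregular stepsizes]
Let $m=1$, $\Theta=\bR$, $c=1$ and $\beta=1/2$, with the single constraint
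$-x\le0$. Then $\theta^{k+1}=(\theta^k-\zeta^k)/2\le-\zeta^k/2$ and
$y^{k+1}=0$. Take $\zeta^k=1/i$ if $k=2^i$ with $i\ge1$, and $\zeta^k=1/(k+1)$
otherwise. Then (\ref{step}) holds, but $k\,|\theta^{k+1}-y^{k+1}|^2$ is
unbounded.
\end{exmp}

\section{Conclusion}\label{sec_con}

We proved the convergence of the two distributed algorithms of \cite{YTX},
together with the rate $O(1/\sum_{t=1}^k\zeta^t)$, from one consequence of
Slater's condition. For directed graphs, the proof consists of a descent
inequality, a triangle inequality along walks and a single summation. It
covers unbounded problems that have no global error bound, and it uses
primitivity of the weights only to obtain a common limit.

\end{document}
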